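\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\A}{\bm{\mathcal{A}}}
\newcommand{\B}{\bm{\mathcal{B}}}
\newcommand{\E}{\bm{\mathcal{E}}}
\newcommand{\HH}{\bm{\mathcal{H}}}
\newcommand{\LL}{\bm{\mathcal{L}}}
\newcommand{\M}{\bm{\mathcal{M}}}
\newcommand{\PP}{\bm{\mathcal{P}}}
\newcommand{\Q}{\bm{\mathcal{Q}}}
\newcommand{\SSS}{\bm{\mathcal{S}}}
\newcommand{\X}{\bm{\mathcal{X}}}
\newcommand{\Y}{\bm{\mathcal{Y}}}
\newcommand{\Lm}{\bm{L}}
\newcommand{\slice}[1]{\bar{\bm{#1}}^{(t)}}
\newcommand{\eb}{\mathfrak{e}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
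\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{The Largest Tube Length for Exact Recovery in\\ Tensor Robust PCA under Linear Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor Robust Principal Component Analysis (TRPCA) splits an $n\times n\times n_3$ tensor into a low-rank part and a sparse part by a convex program. The recovery guarantee of Lu and Zhou is the same for every orthogonal transform, and it covers no nonzero tensor unless $\log n_3=O(\sqrt n)$. We determine how long the tubes can really be, and the answer depends on the transform. Let $\nu$ be the largest magnitude of its entries and let $D=\max\{n,\sqrt n/\nu\}$. At every scale of $\nu$ we construct a transform under which a constant fraction of random errors defeats the program once $\log n_3\geq CD$. When the rank is proportional to $n$, no choice of the regularization parameter helps. Conversely, under every orthogonal transform, the program recovers random tensors of tubal rank proportional to $n$ from a constant fraction of errors of arbitrary values, with failure probability at most $Cn_3e^{-cD}$. A companion theorem treats deterministic incoherent tensors. Thus the cosine transform and random orthogonal matrices allow tubes of any length, while Haar wavelets stop at $e^{\Theta(n)}$. The main tool is an uncertainty principle which bounds the Gaussian width of the tensors that are small in both the tensor nuclear norm and the $\ell_1$-norm.
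\end{abstract}

\section{Introduction}

Videos, spectral images and multichannel recordings are stored as 3-way tensors, and their third mode is often much longer than the other two. A standard model for such data is a low-rank tensor in which some entries have been overwritten. For matrices, Robust PCA \cite{RPCA} undoes this damage by convex optimization. The t-product \cite{kilmer} carries the method over to tensors \cite{lu2020}, and the Fourier transform inside the t-product can be exchanged for other transforms \cite{kernfeld}.

Given $\X=\LL_0+\SSS_0\in\mathbb{R}^{n\times n\times n_3}$ and an orthogonal transform $\Lm$ of the tubes, Lu and Zhou \cite{luzhou} solve
\begin{equation}\label{trpca}
\min_{\LL,\SSS}\ \norm{\LL}_*+\lambda\norm{\SSS}_1,\quad\text{s.t. }\X=\LL+\SSS,
\end{equation}
where $\norm{\cdot}_*$ is the tensor nuclear norm under $\Lm$. With $\lambda=1/\sqrt n$, they prove exact recovery from a constant fraction of randomly located errors when the tubal rank $r$ and the incoherence $\mu$ of $\LL_0$ satisfy
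\begin{equation}\label{lzbound}
r\leq\frac{\rho_r n}{\mu\log^2(nn_3)}.
\end{equation}
Two features of this bound stand out. First, it gets worse as the tubes get longer. Their conditions force $\mu\geq1$, so no nonzero tensor qualifies once $\log n_3>\sqrt{\rho_rn}$. Second, it is the same for all orthogonal transforms. Lu and Zhou also observe nearly identical phase transitions for the Discrete Cosine Transform (DCT) and a Random Orthogonal Matrix (ROM), and infer that the transform is unimportant for synthetic data. We ask how far the tube length can be increased, and whether the transform remains unimportant up to that limit.

The later guarantees that we know of do not answer these questions. The results for unitary transforms \cite{song}, and for completion under general injective transforms \cite{ge}, keep a squared logarithm of the tube length. The demixing bounds of \cite{mccoy} have no logarithm, but they require a random rotation of the whole ambient space. More is known for $n=1$, where (\ref{trpca}) is basis pursuit in a pair of bases. For spikes and sines, the Dirac comb is the classical obstruction \cite{donoho}. Random supports of size of order $n_3/\log n_3$ are recovered \cite{romberg}, and random supports of linear size are linearly independent \cite{tropp}. A constant fraction of errors is corrected at sparsity of order $n_3/\log^2n_3$ \cite{li}. Very recently, basis pursuit on random supports was shown to reach linear sparsity for subsampled unitary matrices with entries $O(n_3^{-1/2})$ \cite{chen}, and a criterion for it to have the Gaussian phase transition was given in \cite{projection}. These results concern vectors, so they do not show how the slice size interacts with the transform.

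In this work, we show that the limit is set by the number
\begin{equation}\label{defD}
D=\max\Big\{n,\ \frac{\sqrt n}{\nu}\Big\},\qquad\text{where }\nu=\max_{t,k}|L_{tk}|.
\end{equation}
For the random tensors used in the experiments of \cite{luzhou}, program (\ref{trpca}) succeeds at tubal rank proportional to $n$ under every orthogonal transform with $\log n_3\leq cD$. For an explicit family of transforms that covers all scales of $\nu$, it fails for every $\lambda$ when $\log n_3\geq CD$. So the range $\log n_3=O(\sqrt n)$ can be enlarged to $\log n_3=O(n)$, and no further if all orthogonal transforms are allowed. Beyond that point the transform decides the outcome.

The examples are short, and they adapt the Dirac comb. Most of the work goes into proving that no transform does worse. We must show that few tensors are both nearly sparse and nearly of low rank, knowing nothing about $\Lm$ except $\nu$. To do so we sample entries and singular vectors of such a tensor, and use the samples of each kind to predict the next sample of the other kind. This combines Maurey's empirical method, as used in \cite{rudelson}, with the relative entropy bound on packings of \cite{yang}. It resembles the container method for graphs \cite{kleitman}. We then pass from one scale to all scales by the argument behind van Handel's contraction principle \cite{vanhandel}. The idea of controlling $\ell_1$ mass on a random set through a Gaussian width goes back to \cite{talagrand90}.

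Section~\ref{sec_not} fixes notation and states the uncertainty principle. Section~\ref{sec_main} contains the lower bound and the matching guarantees. Section~\ref{sec_ex} applies them to specific transforms, and Section~\ref{sec_con} concludes. The theorems are proved in the Appendix.

\section{An Uncertainty Principle for the Tensor Nuclear Norm}\label{sec_not}

\subsection{Notations}

All tensors are real and of size $n\times n\times n_3$ unless stated otherwise. We write $b=(i,j,k)$ for a position, $\A_b$ for an entry, and $\eb_b$ for the tensor with a single one at $b$. The restriction of $\A$ to a set $\Omega$ of positions is $\A_\Omega$. The inner product and the norms $\norm{\cdot}_1$, $\norm{\cdot}_F$, $\norm{\cdot}_\infty$ are entrywise, and distances are measured in $\norm{\cdot}_F$. The letters $c,C$ denote positive universal constants that may change from line to line. A constant such as $C_{a,\eta}$ depends only on its subscripts.

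The transform $\Lm\in\mathbb{R}^{n_3\times n_3}$ is orthogonal. The case $\Lm^\top\Lm=\ell\bm I$, $\lambda=1/\sqrt{n\ell}$ of \cite{luzhou} reduces to this one by scaling. The transformed slices of a tensor $\A$ with frontal slices $\bm A^{(k)}$ are $\slice{A}=\sum_kL_{tk}\bm A^{(k)}$. The t-product $*_L$ multiplies transformed slices, and the tensor nuclear norm is $\norm{\A}_*=\sum_t\norm{\slice{A}}_*$. The \emph{tubal rank} is $\max_t\rank\slice{A}$, and the \emph{total rank} is $\sum_t\rank\slice{A}$.

We call $\nu$ in (\ref{defD}) the \emph{coherence} of $\Lm$. Directly from the definitions,
\begin{equation}\label{basic}
\norm{\A}_\infty\leq\nu\norm{\A}_*,\qquad\min\{1,\nu\sqrt n\}=\frac nD,\qquad n\leq D\leq\frac n{\nu^2}.
\end{equation}

\subsection{Tensors That Are Small in Both Norms}

A direction $\HH$ can endanger (\ref{trpca}) when $\norm{\HH}_*$ and $\lambda\norm{\HH}_1$ are both small. We measure the set of these directions by Talagrand's functional.

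\begin{defn}\textbf{(Chaining functional)} \cite{talagrand}
A sequence of successively finer partitions $\mathscr A_j$ of a set $K$ is admissible if $|\mathscr A_0|=1$ and $|\mathscr A_j|\leq2^{2^j}$. Let $A_j(x)$ be the cell of $\mathscr A_j$ containing $x$. Then
\[
\gamma_2(K)=\inf\ \sup_{x\in K}\sum_{j\geq0}2^{j/2}\diam A_j(x),
\]
where the infimum is over admissible sequences.
\end{defn}

By the majorizing measure theorem \cite{talagrand}, $\gamma_2(K)$ is within universal factors of the Gaussian width $\Ex\sup_{x\in K}\ip{g}{x}$, where $g$ is standard Gaussian. For $0<\beta\leq1$ and a linear map $\Pi$ on tensors, put
\[
K_{\beta,\Pi}=\{\HH:\ \norm{\HH-\Pi\HH}_*\leq1,\ \norm{\HH}_1\leq\beta\sqrt n\},\qquad K_\beta=K_{\beta,0}.
\]

\begin{thm}\label{thm_up}
Let $\Lm$ be any orthogonal transform.
\begin{enumerate}[(a)]
\item For every linear map $\Pi$,
\[
\gamma_2(K_{1,\Pi})\leq C\sqrt{n\Big(1+\frac{\log n_3}{D}\Big)}+C\gamma_2(\Pi K_{1,\Pi}).
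\]
\item For every $\varepsilon>0$ there is $\theta=\theta(\varepsilon)\in(0,1/2]$ with the following property. Let $\Phi$ be an orthogonal projection on the space of tensors, and let $\phi=\max_b\norm{\Phi\eb_b}_F$. If $\beta\phi$, $1/n$ and $(\log n_3)/D$ are all at most $\theta$, then $\gamma_2(\Phi K_\beta)\leq\varepsilon\sqrt n$.
\end{enumerate}
\end{thm}

The nuclear norm ball alone has width of order $\sqrt{n+\log n_3}$. Part (a) says that the $\ell_1$ constraint multiplies the term $\log n_3$ by $\min\{1,\nu\sqrt n\}$.

\section{TRPCA with Long Tubes and the Limit of Exact Recovery}\label{sec_main}

\subsection{Models for the Low-Rank Component}

Some assumption on $\LL_0$ is needed before any transform can help. A tensor whose frontal slices are constant matrices has tubal rank at most one under every $\Lm$, and the value of a slice is lost when that slice is entirely corrupted. This happens once $\log n_3$ is a large multiple of $n^2$. We use two models. In the first, the singular subspaces vary from slice to slice.

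\begin{defn}\label{def_rand}\textbf{(Random subspaces of density $\rho$)}
Let $r_1,\dots,r_{n_3}$ be independent random integers with $0\leq r_t\leq\lceil\rho n\rceil$ and $\Ex r_t\leq\rho n$. Given these, let $\slice{P}$ and $\slice{Q}$, $1\leq t\leq n_3$, be the orthogonal projections onto independent, uniformly distributed subspaces of $\mathbb{R}^n$ of dimension $r_t$. A tensor $\LL_0$ lies in these subspaces if $\LL_0=\PP*_L\LL_0*_L\Q$.
\end{defn}

The synthetic data of \cite{luzhou} are t-products of independent Gaussian tensors of sizes $n\times r\times n_3$ and $r\times n\times n_3$. We call this the \emph{Gaussian model}. Since $\Lm$ is orthogonal, it is an instance of Definition~\ref{def_rand} with $r_t=r$.

The second model is deterministic. Take SVDs $\bar{\bm L}_0^{(t)}=\bm U_t\bm S_t\bm V_t^\top$, where $\bm U_t$ and $\bm V_t$ have the same number of orthonormal columns. Zero singular values may be kept or dropped. Let $\E$ be the tensor with $\slice{E}=\bm U_t\bm V_t^\top$.

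\begin{defn}\label{def_inc}\textbf{(Incoherence)}
The tensor $\LL_0$ is $\epsilon$-incoherent if $\norm{\E}_\infty\leq\sqrt{\epsilon/n}$ and, for all $i$ and $k$,
\[
\sum_tL_{tk}^2\norm{\bm U_t^\top\bm e_i}_2^2\leq\epsilon,\qquad\sum_tL_{tk}^2\norm{\bm V_t^\top\bm e_i}_2^2\leq\epsilon.
\]
\end{defn}

With $r$ columns in every slice and $\epsilon=\mu r/n$, these are the conditions of \cite{luzhou}. Dropping zero singular values allows $\epsilon$ to be far below $1/n$ when many transformed slices vanish.

\subsection{Main Results}

We begin with the construction. Let $p$ and $n_3\geq2p$ be powers of two. Let $\bm H_p$ be the orthogonal Walsh--Hadamard matrix of order $p$, and let $\bm W_{n_3/p}$ be the orthogonal Haar wavelet matrix of order $n_3/p$. Define
\begin{equation}\label{defLp}
\Lm_p=\bm W_{n_3/p}\otimes\bm H_p,\qquad\text{so that}\quad\nu=\frac1{\sqrt{2p}},\quad D=\max\{n,\sqrt{2pn}\}.
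\end{equation}
This family runs from the Haar transform ($p=1$) to the Walsh--Hadamard transform ($p=n_3/2$). Cut each tube into consecutive blocks of length $p$. Let the sign tensor $\M$ equal $1$ on the odd blocks and $-1$ on the even blocks.

\begin{thm}\label{thm_low}
Let $\Lm=\Lm_p$ and $1/(pn)\leq\alpha\leq1$. Suppose that the entries of $\SSS_0$ are independent, and that each is nonzero and has the sign of $\M$ with probability at least $\rho$. Then, with probability at least
\[
1-\exp\Big(-\frac{n_3}{2p}\,\rho^{8D/\alpha}\Big),
\]
both of the following hold.
\begin{enumerate}[(a)]
\item For every $\LL_0$ and every $\lambda\geq\sqrt{\alpha/n}$, the pair $(\LL_0,\SSS_0)$ is not a minimizer of (\ref{trpca}).
\item For every $\LL_0$ of total rank at least $\alpha nn_3$, it is not a minimizer for any $\lambda>0$.
\end{enumerate}
\end{thm}

The hypothesis covers errors of rate $\rho$ with the fixed signs $\M$, and errors of rate $2\rho$ with random signs. With $\alpha=1$, part (a) says that the parameter $\lambda=1/\sqrt n$ recovers no tensor at all.

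The next two theorems show that no transform of the same coherence fails much earlier. In both, $\rho_0,c_1,c_2$ are positive universal constants, $n$ and $n_3$ are arbitrary, $\Lm$ is any orthogonal transform, and $\lambda=1/\sqrt n$. The set $\Omega$ contains each position independently with probability at most $\rho_0$.

\begin{thm}\label{thm_rand}
Draw random subspaces of density $\rho_0$. With probability at least $1-c_1n_3e^{-c_2D}$, the pair $(\LL_0,\SSS_0)$ is the unique minimizer of (\ref{trpca}) for every $\LL_0$ lying in these subspaces and every $\SSS_0$ supported on $\Omega$.
\end{thm}

\begin{thm}\label{thm_det}
Let $\LL_0$ be a fixed $\epsilon$-incoherent tensor. With probability at least $1-c_1nn_3e^{-\min\{D,1/\epsilon\}}$, the pair $(\LL_0,\SSS_0)$ is the unique minimizer of (\ref{trpca}) for every $\SSS_0$ supported on $\Omega$.
\end{thm}

Theorems~\ref{thm_low} and~\ref{thm_rand} determine the logarithm of the largest tube length up to a constant factor.

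\begin{cor}\label{cor}
Let $\LL_0$ follow the Gaussian model with $1\leq r\leq\rho_0n$. Let the errors have rate $\rho\leq\rho_0$ and independent random signs. For $0<\nu_0\leq1$, put $D_0=\max\{n,\sqrt n/\nu_0\}$.
\begin{enumerate}[(a)]
\item If $\log n_3\leq cD_0$, then under every orthogonal transform of coherence at most $\nu_0$, recovery with $\lambda=1/\sqrt n$ is exact with probability at least $1-Ce^{-cD_0}$.
\item If $n_3$ is a power of two and $\log n_3\geq C\frac nr\log(2/\rho)\,D_0$, then under some orthogonal transform of coherence at most $\nu_0$, with probability at least $1-e^{-\sqrt{n_3}}$, recovery fails for all $\lambda>0$.
\end{enumerate}
\end{cor}
\begin{proof}
Part (a) follows from Theorem~\ref{thm_rand}, since $D\geq D_0$. For (b), let $p$ be the least power of two with $1/\sqrt{2p}\leq\nu_0$. Then $p\leq\nu_0^{-2}\leq D_0^2$ and $D\leq\sqrt2D_0$. Apply Theorem~\ref{thm_low}(b) with $\alpha=r/n$ and with $\rho/2$ in place of $\rho$.
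\end{proof}

These results differ from the guarantee in \cite{luzhou} in three ways.
\begin{enumerate}[1.]
\item The tube length is no longer traded against the rank. In Theorem~\ref{thm_rand} it appears only in the probability, and the rank bound has no logarithm.
\item The transform enters through $\sqrt n/\nu$. In the worst case, a small coherence brings no gain until $\nu$ falls below $1/\sqrt n$. The two terms in $D$ come from two patterns of errors: a square patch repeated along two adjacent blocks, and a comb inside a single tube.
\item The values of the errors may depend on $\Omega$ and on $\LL_0$. Under the incoherence conditions of \cite{luzhou}, Theorem~\ref{thm_det} also replaces $\log^2(nn_3)$ in (\ref{lzbound}) by $\log(nn_3)$. This by-product parallels the single logarithm now known for matrix completion \cite{hariri}.
\end{enumerate}

\section{Examples}\label{sec_ex}

\subsection{Cosine, Hadamard and Random Transforms}

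The DCT has $\nu\leq\sqrt{2/n_3}$, so $n_3\leq2D^2$. The failure probability in Theorem~\ref{thm_rand} is then at most
\[
C\exp\big(-c(n+\sqrt{nn_3})\big)\qquad\text{for all $n$ and $n_3$}.
\]
The same bound holds for the Walsh--Hadamard transform. There Theorem~\ref{thm_low} with $p=n_3/2$ and $\alpha=1$ gives failure with probability at least $\frac12\rho^{8D}$, so the exponent has the right order. A ROM has $\nu\leq C\sqrt{\log(2n_3)/n_3}$ with high probability, so it too allows any tube length. For all three, the failure probability tends to zero as $n_3\to\infty$ with $n$ fixed. Both transforms tested in \cite{luzhou} are therefore of the favourable kind.

\subsection{The Same Data under Two Transforms}

Let $\LL_0$ be the all-ones tensor, and let the errors have a fixed rate $\rho\leq\rho_0$ and random signs. The DCT and the Haar transform both have a constant row. Under either one, $\LL_0$ has total rank one and is $1/(nn_3)$-incoherent. Fix $n$ and let $n_3\to\infty$ through powers of two. With $\lambda=1/\sqrt n$, the probability of recovery tends to one under the DCT by Theorem~\ref{thm_det}. It tends to zero under the Haar transform by Theorem~\ref{thm_low}. So rank, incoherence and error rate do not determine whether (\ref{trpca}) succeeds.

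\section{Conclusions}\label{sec_con}

We have shown that, over orthogonal transforms of coherence $\nu$, the TRPCA program corrects a constant fraction of errors at linear rank for tubes of length up to $\exp(\Theta(\max\{n,\sqrt n/\nu\}))$, and not beyond. The Haar--Hadamard transforms attain the limit, and an uncertainty principle shows that they are extremal up to constants.

Several questions remain. We did not optimize the constants, and we treated only square slices. The lower bound concerns the worst transform of each coherence, and an individual transform with a few large entries may do better. It also concerns program (\ref{trpca}) only, so another decoder may handle longer tubes under $\Lm_p$.

\section*{Appendix}

\subsection{A Covering Estimate at One Scale}

The first lemma turns closeness of two tensors into agreement at every entry and in every slice.

\begin{lem}\label{lem_core}
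Given $\X_0$ and $\Y_0$, one can zero some entries of $\X_0$ and some transformed slices of $\Y_0$ so that the resulting tensors $\X,\Y$ satisfy
\begin{gather}
\X_b\Y_b\geq\tfrac14\X_b^2\ \text{ for all }b,\qquad\ip{\slice{X}}{\slice{Y}}\geq\tfrac14\norm{\slice{Y}}_F^2\ \text{ for all }t,\label{core}\\
\tfrac12\norm{\X-\X_0}_F^2+\norm{\X-\Y}_F^2\leq\norm{\X_0-\Y_0}_F^2.\label{core2}
\end{gather}
\end{lem}
\begin{proof}
Among the finitely many candidates, maximize
\[
\Psi(\X,\Y)=\ip{\X}{\Y}-\tfrac14\norm{\X}_F^2-\tfrac14\norm{\Y}_F^2=\tfrac14\norm{\X}_F^2+\tfrac14\norm{\Y}_F^2-\tfrac12\norm{\X-\Y}_F^2.
\]
Zeroing one more entry or slice cannot increase $\Psi$, which gives (\ref{core}). We also have $\Psi(\X,\Y)\geq\Psi(\X_0,\Y_0)$. This gives (\ref{core2}), because $\norm{\X_0}_F^2-\norm{\X}_F^2=\norm{\X-\X_0}_F^2$ and $\norm{\Y}_F\leq\norm{\Y_0}_F$.
\end{proof}

\begin{lem}\label{lem_score}
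Let $Z_1,\dots,Z_j$ be i.i.d.\ real variables with $j|\Ex Z_1|\geq z>0$ and $\Ex Z_1^4\leq\sigma^2\Ex Z_1^2<\infty$. Let $\Gamma=(\sum_lZ_l)^2+\sum_lZ_l^2$. Then for every $T\geq0$,
\[
\Ex\min\{\log_+(z^2/\Gamma),T\}\leq C+CT\min\{1,(\sigma/z)^{3/2}\}.
\]
\end{lem}
\begin{proof}
Let $V=j\Ex Z_1^2$ and $0<x\leq1/4$. If $V\leq2xz^2$, Chebyshev's inequality gives $\Prob(|\sum Z_l|\leq z/2)\leq8x$. Suppose instead that $V>2xz^2$. The Chernoff bound, with $e^{-y}\leq1-y+y^2/2$ for $y\geq0$, gives
\[
\Prob\Big(\sum Z_l^2\leq V/2\Big)\leq\exp\Big(-\frac{V^2}{8j\Ex Z_1^4}\Big)\leq\exp\Big(-\frac V{8\sigma^2}\Big).
\]
In both cases,
\begin{equation}\label{tail}
\Prob(\Gamma\leq xz^2)\leq8x+\exp\big(-xz^2/(4\sigma^2)\big).
\end{equation}
Put $x_0=(\sigma/z)^{3/2}$. The claim is trivial if $x_0\geq1/4$. Otherwise the expectation is at most
\[
T\,\Prob(\Gamma\leq x_0z^2)+\log4+\int_{x_0}^{1/4}\Prob(\Gamma\leq xz^2)\frac{dx}x.
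\]
Since $x_0z^2/\sigma^2=x_0^{-1/3}\geq1$, (\ref{tail}) bounds the first term by $CTx_0$ and the integral by $C$.
\end{proof}

\begin{lem}\label{lem_cover}
Let $a,\eta\in(0,1)$, let $s\geq1$ and $1\leq w\leq n$ be integers, and put $m=sw$. Let $\Sigma$ be the set of tensors $\HH$ with $\norm{\HH}_F\leq1$ that are within distance $a$ of an $m$-sparse tensor and within distance $a$ of a tensor of total rank at most $s$. Let $\Phi$ be an orthogonal projection and $\phi=\max_b\norm{\Phi\eb_b}_F$. Then $\Phi\Sigma$ is covered by at most $e^{s\Delta}$ balls of radius $26a$, where
\begin{equation}\label{Delta}
\Delta=\frac{4\eta n}{a^2}+C_{a,\eta}\Big(\phi w+\sqrt n+\frac{n\log n_3}D\Big)\geq1.
\end{equation}
\end{lem}
\begin{proof}
We may assume $\phi>0$. Fix $\HH\in\Sigma$. Its best $m$-sparse approximation $\X_0$ and its best approximation $\Y_0$ of total rank at most $s$ are truncations, so they have norm at most one. Also $\norm{\X_0-\Y_0}_F\leq2a$. Lemma~\ref{lem_core} gives an $m$-sparse $\X$ and a $\Y$ of total rank at most $s$. Both have norm at most one, they satisfy (\ref{core}), and
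\[
\norm{\HH-\X}_F\leq4a,\qquad\norm{\X-\Y}_F\leq2a,\qquad\norm{\X}_1\leq\sqrt m,\qquad\norm{\Y}_*\leq\sqrt s.
\]

\emph{Step 1: a random transcript of $\HH$.}
Put $q=\lceil s/a^2\rceil\leq2s/a^2$ and $\kappa=(1+1/\eta)^2$. The transcript has $q$ independent rounds, each made of two independent draws.
\begin{itemize}
\item \emph{Slice draw.} Select a singular triple $(\varsigma,\bm u,\bm v)$ of a slice $\slice{Y}$ with probability $\varsigma/\sqrt s$. Record $t$, $\tilde{\bm u}=\bm u+\bm g/\sqrt{\eta n}$ and $\tilde{\bm v}=\bm v+\bm g'/\sqrt{\eta n}$, where $\bm g,\bm g'$ are independent standard Gaussian vectors. Let $\A$ have $\slice{A}=\tilde{\bm u}\tilde{\bm v}^\top$ and all other transformed slices zero.
\item \emph{Entry draw.} Select $b$ with probability $|\X_b|/\sqrt m$. Record $b$ and $\sgn\X_b$, and let $\B=\sgn(\X_b)\eb_b$.
\end{itemize}
With the remaining probability a draw is blank, and its tensor is zero. Thus
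\begin{equation}\label{moments}
\Ex\A=\Y/\sqrt s,\qquad\Ex\B=\X/\sqrt m,\qquad\Ex\norm{\A}_F^2\leq\kappa,\qquad\Ex\norm{\B}_F^2\leq1.
\end{equation}
Write $\A_l,\B_l$ for the tensors of round $l$, and $\Prob_{\HH}$ for the law of the transcript.

\emph{Step 2: one law that is close to every $\Prob_{\HH}$.}
After $j$ rounds, give each position and each slice a score, computed from the draws of the other kind:
\[
\Gamma_b=\Big(\sum_{l\leq j}(\A_l)_b\Big)^2+\sum_{l\leq j}(\A_l)_b^2,\qquad
\Gamma_t=\Big\lVert\sum_{l\leq j}\bar{\bm B}_l^{(t)}\Big\rVert_F^2+\sum_{l\leq j}\norm{\bar{\bm B}_l^{(t)}}_F^2.
\]
We treat the two kinds of draw together. Let $i$ range over the $I$ indices of one kind, so that $I=n^2n_3$ or $I=n_3$. Put $G=\sum_i\Gamma_i$ and $T=\log(n^2n_3)$. By (\ref{moments}), the orthogonality of $\Lm$, and $m\geq s$,
\begin{equation}\label{EG}
\Ex G\leq j^2/s+2\kappa j\leq C_{a,\eta}\,j\qquad(j\leq q).
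\end{equation}

Define a law $\mathbb Q$ on transcripts as follows. Given the first $j$ rounds, the two draws of the next round are independent. Each is blank with probability $1/3$ and has index $i$ with probability $\frac13(\Gamma_i/G+1/I)$, where $\Gamma_i/G$ means $1/I$ if $G=0$. Signs are uniform, and $\tilde{\bm u},\tilde{\bm v}$ are independent $N(0,\bm I/(\eta n))$ vectors. This law does not depend on $\HH$. We claim that
\begin{equation}\label{KL}
\KL(\Prob_{\HH}\Vert\mathbb Q)\leq R:=q\eta n+C_{a,\eta}\,s\Big(\log(2n)+\frac{n\log n_3}D\Big).
\end{equation}

We use the chain rule for relative entropy. In each round the sign contributes at most $\log2$. By convexity, the two Gaussian vectors contribute at most $\eta n$. It remains to bound the contribution of the indices. Let $p_i$ be the probability of index $i$ under $\Prob_{\HH}$. From now on, sums run over $i$ with $p_i>0$. We have, and define,
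\[
p_b=\frac{|\X_b|}{\sqrt m},\quad y_b:=\frac{|\X_b|}{4\sqrt s},\qquad\qquad
p_t=\frac{\norm{\slice{Y}}_*}{\sqrt s},\quad y_t:=\frac{\norm{\slice{Y}}_F}{4\sqrt m}.
\]
There are at most $m$ such positions $b$, and $p_t/y_t\leq4(m\rank\slice{Y}/s)^{1/2}$. Hence, for either kind,
\begin{equation}\label{ratios}
\sum_ip_i/y_i\leq4\sqrt{sm},\qquad\sum_ip_i^2/y_i^2\leq16m.
\end{equation}

For a position $b$ let $Z_l=(\A_l)_b$. For a slice $t$ let $Z_l=\ip{\bar{\bm B}_l^{(t)}}{\slice{Y}}/\norm{\slice{Y}}_F$. In both cases $\Gamma_i\geq(\sum Z_l)^2+\sum Z_l^2$, and $|\Ex Z_l|\geq y_i$ by (\ref{core}) and (\ref{moments}). Moreover $\Ex Z_l^4\leq\sigma^2\Ex Z_l^2$ with $\sigma=3\sqrt\kappa\,\nu$. For a slice, this holds because $|Z_l|\leq\nu$. For a position, condition on the selected triple. Then $Z_l$ is an entry of $\Lm$ times a product of two independent Gaussian variables, so its second moment $v$ is at most $\kappa\nu^2$ and its fourth moment is at most $9v^2$. Thus Lemma~\ref{lem_score} applies with $z=jy_i$.

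For $j\geq1$, an index in round $j+1$ contributes at most
\begin{align*}
&\log3+\sum_ip_i\,\Ex\min\Big\{\log\frac{p_iG}{\Gamma_i},\,T\Big\}\\
&\quad\leq\log3+\sum_ip_i\,\Ex\log\Big(1+\frac{p_iG}{j^2y_i^2}\Big)+\sum_ip_i\,\Ex\min\Big\{\log_+\frac{j^2y_i^2}{\Gamma_i},\,T\Big\}\\
&\quad\leq C+\log\Big(1+\frac{C_{a,\eta}m}j\Big)+CT\sum_ip_i\min\Big\{1,\Big(\frac\sigma{jy_i}\Big)^{3/2}\Big\}.
\end{align*}
Here a minimum is read as $T$ when $\Gamma_i=0$. The last line uses Jensen's inequality with (\ref{EG}) and (\ref{ratios}), and Lemma~\ref{lem_score}.

Now sum over $1\leq j<q$. We have $m/q\leq n$ and $\sum_{j\leq q}\log(q/j)\leq q$, so the first two terms total at most $C_{a,\eta}s\log(2n)$. We also have $\sum_{j\geq1}\min\{1,(x/j)^{3/2}\}\leq3x$ for $x>0$. By (\ref{ratios}) and (\ref{basic}), the last terms therefore total at most
\begin{equation}\label{Tterm}
CT\min\{q,\sigma\sqrt{sm}\}\leq C_{a,\eta}\,sT\min\{1,\nu\sqrt n\}\leq C_{a,\eta}\,s\Big(2\log n+\frac{n\log n_3}D\Big).
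\end{equation}
In the first round, each index contributes $\log3$ if $\X=\Y=0$, and at most $\log3+T$ otherwise. In the latter case, (\ref{core}) and (\ref{basic}) give
\[
\tfrac14\max\{\norm{\X}_F^2,\norm{\Y}_F^2\}\leq\ip{\X}{\Y}\leq\nu\norm{\X}_1\norm{\Y}_*\leq\nu\sqrt{sm}\,\norm{\X}_F\norm{\Y}_F.
\]
So $\nu\sqrt{sm}\geq1/4$, and the extra $T$ is absorbed by (\ref{Tterm}). This proves (\ref{KL}).

\emph{Step 3: the transcript gives a short list of approximations.}
Let $\hat{\Y}=\frac{\sqrt s}q\sum_l\A_l$, and let $\Y^\circ$ be its conditional mean given the selected triples. Then $\Ex\Y^\circ=\Y$, $\Ex\norm{\Y^\circ-\Y}_F^2\leq s/q\leq a^2$, and $\Ex\norm{\hat{\Y}}_F^2\leq2\kappa$. The set
\[
J=\{b:\ |\hat{\Y}_b|\geq a^5/\sqrt m\}
\]
depends only on the transcript, and $\Ex|J|\leq2\kappa m/a^{10}$.

A Gaussian variable $Z$ has density at most $1/(4|x-\Ex Z|)$ at $x$. Hence $\Prob(|Z|<\delta|\Ex Z|)\leq2\delta$ for every $\delta>0$. Fix the selected triples. Given the vectors $\tilde{\bm v}$, the entry $\hat{\Y}_b$ is Gaussian, and its conditional mean is in turn Gaussian with mean $\Y^\circ_b$. Two applications with $\delta=a^2$ give
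\[
\Prob\big(|\hat{\Y}_b|<a^4|\Y^\circ_b|\big)\leq4a^2.
\]
Outside this event, $b\notin J$ implies $|\Y^\circ_b|<a/\sqrt m$, and so $\X_b^2\leq2(\X_b-\Y^\circ_b)^2+2a^2/m$. Summing over the support of $\X$, we get
\[
\Ex\norm{\X-\X_J}_F^2\leq4a^2+2\Ex\norm{\X-\Y^\circ}_F^2+2a^2\leq16a^2.
\]
By Markov's inequality, with probability at least $1/2$ we have both $|J|\leq M:=8\kappa m/a^{10}$ and $\norm{\X-\X_J}_F\leq8a$.

Let $k=\lceil\phi^2m/a^2\rceil\leq M$. If $|J|\leq M$, let the \emph{list} of the transcript consist of the tensors $\frac{\sqrt m}k\Phi\bm{\mathcal Z}$, where $\bm{\mathcal Z}$ has integer entries, is supported on $J$, and has $\norm{\bm{\mathcal Z}}_1\leq k$. Otherwise let the list be empty. Since $\log(1+x)\leq\sqrt x$, a nonempty list has size at most
\[
\binom{2|J|+k}k\leq\exp\big(k+\sqrt{2Mk}\big)\leq N:=\exp\big(C_{a,\eta}\,s(\phi w+\sqrt n)\big).
\]
The tensor $\X_J/\sqrt m$ is the mean of a random element of $\{0\}\cup\{\pm\eb_b:b\in J\}$. Averaging $k$ independent copies shows that, when $|J|\leq M$, some list element is within $\phi\sqrt{m/k}\leq a$ of $\Phi\X_J$. Let $F_{\HH}$ be the event that the list has an element within $13a$ of $\Phi\HH$. We have shown that $\Prob_{\HH}(F_{\HH})\geq1/2$.

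\emph{Step 4: counting.}
By (\ref{KL}) and the data processing inequality, $R\geq\frac12\log(1/\mathbb Q(F_{\HH}))-\log2$. So $\mathbb Q(F_{\HH})\geq\frac14e^{-2R}$. Take any family of tensors $\HH\in\Sigma$ whose images under $\Phi$ are more than $26a$ apart. Each transcript lies in at most $N$ of their events $F_{\HH}$. Hence the family has at most $4Ne^{2R}\leq e^{s\Delta}$ members. A maximal such family gives the covering.
\end{proof}

\subsection{Proof of Theorem \ref{thm_up}}
\begin{proof}
Let $K=K_{\beta,\Pi}$ and $w=\lceil\beta^2n\rceil$. Let $\Phi$ be an orthogonal projection, let $a,\eta\in(0,1)$, and let $\Delta$ be as in (\ref{Delta}). We first prove
\begin{equation}\label{contract}
\gamma_2(\Phi K)\leq Ca\,\gamma_2(K)+\frac Ca\big(\sqrt\Delta+\gamma_2(\Pi K)\big).
\end{equation}

For $\HH\in K$, let $\tau_s(\HH)$ be the distance from $\HH$ to the $sw$-sparse tensors plus the distance from $\HH-\Pi\HH$ to the tensors of total rank at most $s$. For any finite sequence $x_1\geq x_2\geq\dots\geq0$,
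\[
\sum_{i\geq0}2^{i/2}\Big(\sum_{k>2^iw}x_k^2\Big)^{1/2}\leq\sum_{i\geq0}2^{i/2}\sum_{l\geq i}\sqrt{2^lw}\,x_{2^lw}\leq C\sqrt w\sum_{l\geq0}2^lx_{2^lw}\leq\frac C{\sqrt w}\sum_kx_k.
\]
Apply this to the magnitudes of the entries of $\HH$. Apply it again, with $1$ in place of $w$, to the singular values of all transformed slices of $\HH-\Pi\HH$. We obtain
\begin{equation}\label{stechkin}
\sum_{i\geq0}2^{i/2}\tau_{2^i}(\HH)\leq C\qquad(\HH\in K).
\end{equation}

Take nearly optimal admissible sequences for $K$ and for $\Pi K$. Pull the second back to $K$, intersect the two, and shift the index by one. This gives an admissible sequence $\mathscr A_j$ of $K$ such that, for all $\HH\in K$,
\begin{equation}\label{both}
\sum_j2^{j/2}\diam A_j(\HH)\leq C\gamma_2(K),\qquad\sum_j2^{j/2}\diam\Pi A_j(\HH)\leq C\gamma_2(\Pi K).
\end{equation}

Let $j_0$ be the least integer with $2^{j_0}\geq4\Delta$. For $j<j_0$ put $\mathscr B_j=\mathscr A_j$. Every cell $A$ satisfies $\diam\Phi A\leq2+\diam\Pi A$, because $\norm{\HH-\Pi\HH}_F\leq1$ on $K$.

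For $j\geq j_0$ put $s=2^{j-j_0}$. For a cell $A\in\mathscr A_j$ of diameter $d>0$, let
\[
A'=\{\HH\in A:\ 2\tau_s(\HH)+\diam\Pi A\leq ad\}.
\]
If $\HH,\HH'\in A'$, then $(\HH-\HH')/d$ lies in the set $\Sigma$ of Lemma~\ref{lem_cover}, with $2s$ in place of $s$. So $A'$ splits into at most $e^{2s\Delta}\leq2^{2^j}-1$ parts whose images under $\Phi$ have diameter at most $52ad$. Keep $A\setminus A'$ as one more part. Each of its elements satisfies $d<(2\tau_s(\HH)+\diam\Pi A)/a$. These parts, with the cells of diameter zero, form a partition $\mathscr B_j$ with at most $2^{2^{j+1}}$ cells, and
\[
\diam\Phi B_j(\HH)\leq52a\diam A_j(\HH)+\frac1a\big(2\tau_{2^{j-j_0}}(\HH)+\diam\Pi A_j(\HH)\big).
\]

Use the common refinement of $\mathscr B_0,\dots,\mathscr B_j$ as level $j+2$ of a new sequence, with trivial levels $0$ and $1$. This sequence is admissible. It induces one on $\Phi K$ once a preimage is chosen for each point. Summing the diameters with (\ref{stechkin}), (\ref{both}) and $2^{j_0}\leq8\Delta$ gives (\ref{contract}).

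For (a), take $\beta=1$, $\Phi$ the identity, $\eta=1/2$, and $a$ so small that $Ca\leq1/2$ in (\ref{contract}). Then $\Delta\leq Cn(1+(\log n_3)/D)$. The set $K$ is bounded and finite-dimensional, so $\gamma_2(K)$ is finite and can be absorbed on the left.

For (b), take $\Pi=0$. Part (a) gives $\gamma_2(K_\beta)\leq\gamma_2(K_1)\leq C\sqrt n$. Since $\phi w\leq\beta\phi n+1$, inequality (\ref{contract}) becomes
\[
\gamma_2(\Phi K_\beta)\leq C\sqrt n\Big(a+\frac1a\Big(\frac\eta{a^2}+C_{a,\eta}\sqrt\theta\Big)^{1/2}\Big).
\]
Choose $a$, then $\eta$, then $\theta$ small enough in terms of $\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_low}}
\begin{proof}
Put $n'=n/\alpha$. We choose an integer $k\leq n$ and a power of two $d\leq p$.
\begin{itemize}
\item If $p\geq n'$, let $k=1$ and let $d$ be the least power of two with $d\geq\sqrt{pn'}$. Then $2k^2d\leq4\sqrt{pn'}$.
\item If $p<n'$, let $d=p$ and $k=\lceil\sqrt{n'/p}\,\rceil$. Then $k\leq n$ because $\alpha pn\geq1$, and $2k^2d\leq8n'$.
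\end{itemize}
In both cases $kd\geq\sqrt{pn'}$ and $2k^2d\leq8D/\alpha$.

Index the columns of $\bm H_p$ by $\mathbb F_2^{\log_2p}$, and let $V$ be a subspace with $d$ elements. Then $\bm H_p\bm 1_V=(d/\sqrt p)\bm 1_{V^\perp}$, which has $\ell_1$-norm $\sqrt p$. For $1\leq j\leq n_3/(2p)$, let $\bm h_j=(\bm e_{2j-1}-\bm e_{2j})\otimes\bm 1_V$. The vector $(\bm e_{2j-1}-\bm e_{2j})/\sqrt2$ is a row of the Haar matrix, so $\norm{\Lm_p\bm h_j}_1=\sqrt{2p}$.

Let $\HH_j$ have the tube $\bm h_j$ at each location of the upper left $k\times k$ square, and zero tubes elsewhere. It has $2k^2d$ nonzero entries, and they agree with $\M$. For $\lambda\geq\sqrt{\alpha/n}$,
\[
\lambda\norm{\HH_j}_1\geq\frac{2k^2d}{\sqrt{n'}}\geq2k\sqrt p>k\sqrt{2p}=\norm{\HH_j}_*.
\]
The tensors $\HH_j$ have disjoint supports. So, with the stated probability, there is a $j$ such that $\SSS_0$ is nonzero and has the sign of $\HH_j$ on the whole support of $\HH_j$. For small $\delta>0$, moving to $(\LL_0+\delta\HH_j,\SSS_0-\delta\HH_j)$ changes the objective by at most $\delta(\norm{\HH_j}_*-\lambda\norm{\HH_j}_1)<0$. This proves (a).

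For (b), it remains to treat $\lambda<\sqrt{\alpha/n}$. Let $s\geq\alpha nn_3$ be the total rank of $\LL_0$, and form $\E$ with all zero singular values dropped. For small $\delta>0$ we have $\norm{\LL_0-\delta\E}_*=\norm{\LL_0}_*-\delta s$, while
\[
\lambda\norm{\E}_1\leq\lambda n\sqrt{n_3}\,\norm{\E}_F<\sqrt{\alpha nn_3s}\leq s.
\]
Hence $(\LL_0-\delta\E,\SSS_0+\delta\E)$ has a smaller objective value.
\end{proof}

\subsection{Proof of Theorem \ref{thm_rand}}

From here on we omit the symbol $*_L$, and we write $g_u(K)=\gamma_2(K)+\sqrt u\diam K$. We use three published facts, in which $\norm{\cdot}_{\psi_2}$ is the subgaussian norm.
\begin{enumerate}[(F1)]
\item Suppose $0\in K$, $Z_0=0$, and the centered process $(Z_x)_{x\in K}$ satisfies $\norm{Z_x-Z_y}_{\psi_2}\leq\sigma\norm{x-y}_F$. Then $\sup_x|Z_x|\leq C\sigma g_u(K)$ with probability at least $1-2e^{-u}$ \cite[Sec.~8.5]{vershynin}.
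\item Let $\bm P$ project onto a uniformly random subspace of $\mathbb R^n$ of fixed dimension. Then $\norm{\ip{\bm P-\Ex\bm P}{\bm A}}_{\psi_2}\leq C\norm{\bm A}_F/\sqrt n$ for every matrix $\bm A$. This is a case of the concentration of Lipschitz functions on $SO(n)$ \cite[Sec.~5.2]{vershynin}.
\item The map $\bm A\mapsto(\bm A\bm A^\top)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm \cite{araki}.
\end{enumerate}

\begin{lem}\label{lem_proc}
Let $K\ni0$ be a fixed compact set of tensors, $u>0$ and $0<\rho\leq1/2$. Each of the following holds for all $\HH\in K$ simultaneously, with probability at least $1-2e^{-u}$.
\begin{enumerate}[(a)]
\item If $\Omega$ contains each position independently with probability at most $\rho$, then
\[
\norm{\HH_\Omega}_1\leq\rho\norm{\HH}_1+Cg_u(K)/\sqrt{\log(1/\rho)}.
\]
\item If $\Theta$ contains each $t$ independently with probability at most $\rho$, then
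\[
\sum_{t\in\Theta}\norm{\slice{H}}_*\leq\rho\norm{\HH}_*+C\sqrt n\,g_u(K)/\sqrt{\log(1/\rho)}.
\]
\item If the $\slice{P}$ are independent uniformly random projections of fixed ranks at most $\delta n$, and $\norm{\cdot}_*\leq1$ on $K$, then, with a universal constant $C_0$,
\[
\norm{\PP\HH}_*^2\leq\delta+C_0\,g_u(K)/\sqrt n.
\]
By transposition, the same statement holds for $\HH\PP$.
\end{enumerate}
\end{lem}
\begin{proof}
A centered Bernoulli variable with parameter at most $\rho$ has subgaussian norm at most $C/\sqrt{\log(1/\rho)}$. For a sum of independent centered variables, the squared subgaussian norm is at most $C$ times the sum of the squared norms. The map $\HH\mapsto(|\HH_b|)_b$ is $1$-Lipschitz, and the map $\HH\mapsto(\norm{\slice{H}}_*)_t$ is $\sqrt n$-Lipschitz. So (a) and (b) follow from (F1).

For (c), sum over the singular triples $(\varsigma,\bm u,\bm v)$ of all the slices $\slice{H}$. Since $\sum\varsigma\leq1$, the Cauchy--Schwarz inequality gives
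\[
\norm{\PP\HH}_*^2\leq\Big(\sum\varsigma\norm{\slice{P}\bm u}_2\Big)^2\leq\sum\varsigma\norm{\slice{P}\bm u}_2^2=\sum_t\Big\langle\slice{P},\big(\slice{H}(\slice{H})^\top\big)^{1/2}\Big\rangle.
\]
The right side has mean at most $\delta$. By (F2) and (F3), after centering it satisfies the hypothesis of (F1) with $\sigma=C/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_rand}]
With $\theta(\cdot)$ from Theorem~\ref{thm_up}, put $\beta=\theta(1/(32C_0))$ and $\theta'=\theta(\beta^2/(32C_0))$. We will show that, with the stated probability,
\begin{align}
\norm{\PP\HH}_*\leq\tfrac14\ \text{ and }\ \norm{\HH\Q}_*&\leq\tfrac14&&\text{on }K_\beta,\label{eA}\\
\norm{\PP\HH\Q}_*&\leq\beta/4&&\text{on }K_1,\label{eB}\\
\lambda\norm{\HH_\Omega}_1&\leq\beta/4&&\text{on }K_1.\label{eC}
\end{align}

\emph{These bounds imply recovery.}
Let $\HH\neq0$, and let $\HH^\perp$ have transformed slices $(\bm I-\slice{P})\slice{H}(\bm I-\slice{Q})$. The nuclear norm of a matrix is at least the sum of the nuclear norms of its diagonal blocks. So moving from $(\LL_0,\SSS_0)$ to $(\LL_0+\HH,\SSS_0-\HH)$ increases the objective by at least
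\begin{equation}\label{gain}
\norm{\HH^\perp}_*+\lambda\norm{\HH}_1-\norm{\PP\HH\Q}_*-2\lambda\norm{\HH_\Omega}_1.
\end{equation}
This expression is homogeneous, so we may assume $\max\{\norm{\HH}_*,\lambda\norm{\HH}_1\}=1$. If $\lambda\norm{\HH}_1\leq\beta$, then $\norm{\HH}_*=1$, and (\ref{eA}) gives $\norm{\HH^\perp}_*\geq1-\norm{\PP\HH}_*-\norm{\HH\Q}_*\geq1/2\geq\beta$. Thus the first two terms of (\ref{gain}) always add up to at least $\beta$. By (\ref{eB}) and (\ref{eC}), the whole expression is at least $\beta/4>0$.

\emph{Parameters.}
We choose universal constants $c_0\leq1$ and $n_0$ first, and $\rho_0$ afterwards. Put $u=c_0D$. We will bound the failure probability by $Cnn_3e^{-u}$. This suffices with $c_2=c_0/2$, because $n\leq D$. We may assume $\log n_3\leq u$. By (\ref{basic}), every $\HH\in K_1$ satisfies
\[
\norm{\HH}_F^2\leq\min\{\norm{\HH}_*^2,\ \norm{\HH}_\infty\norm{\HH}_1\}\leq n/D.
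\]
Hence $\sqrt u\diam K_1\leq2\sqrt{c_0n}$, and Theorem~\ref{thm_up}(a) gives $g_u(K_1)\leq C\sqrt n$. Lemma~\ref{lem_proc}(a) now yields (\ref{eC}) when $\rho_0$ is small.

\emph{The case $n\geq n_0$.}
Condition on the ranks. They are at most $\delta n$ with $\delta=2/n_0$, provided $\rho_0\leq1/n_0$. Take $c_0$ and $1/n_0$ to be at most $\min\{\beta,\theta'\}$. Theorem~\ref{thm_up}(b), with $\Phi$ the identity, and Lemma~\ref{lem_proc}(c) bound $\norm{\PP\HH}_*^2$ and $\norm{\HH\Q}_*^2$ on $K_\beta$ by
\[
\delta+\tfrac1{32}+2C_0\sqrt{c_0}.
\]
This gives (\ref{eA}) when $c_0$ and $1/n_0$ are small.

Next, let $\Phi\HH=\HH\Q$, which is an orthogonal projection. For $b=(i,j,k)$ we have $\norm{\Phi\eb_b}_F^2=\sum_tL_{tk}^2(\slice{Q})_{jj}$. This sum has mean at most $\delta$. By (F2) and (\ref{basic}), after centering its squared subgaussian norm is at most
\[
C\sum_tL_{tk}^4/n\leq C\nu^2/n\leq C/D.
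\]
So, outside an event of probability $2nn_3e^{-u}$, we have $\phi^2\leq\delta+C\sqrt{c_0}$. This is at most $\theta'^2$ when $c_0$ and $1/n_0$ are small. Condition on such a $\Q$. Theorem~\ref{thm_up}(b) gives $\gamma_2(\Phi K_1)\leq\beta^2\sqrt n/(32C_0)$. Lemma~\ref{lem_proc}(c), applied to the set $\Phi K_1$, gives
\[
\norm{\PP\HH\Q}_*^2\leq\delta+\beta^2/32+2C_0\sqrt{c_0}\qquad\text{on }K_1.
\]
This is at most $\beta^2/16$ when $c_0$ and $1/n_0$ are small, which proves (\ref{eB}). We now fix $c_0$ and $n_0$.

\emph{The case $n<n_0$.}
The set $\Theta=\{t:r_t>0\}$ contains each $t$ independently with probability at most $\rho_0n_0$. By Lemma~\ref{lem_proc}(b), for $\rho_0$ small enough,
\[
\sum_{t\in\Theta}\norm{\slice{H}}_*\leq\rho_0n_0+\frac{Cn_0}{\sqrt{\log(1/(\rho_0n_0))}}\leq\frac\beta4\qquad\text{on }K_1.
\]
This sum dominates all three norms in (\ref{eA}) and (\ref{eB}).
\end{proof}

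\subsection{Proof of Theorem \ref{thm_det}}
\begin{proof}
Put $u=\min\{D,1/\epsilon\}$ and take $c_1\geq e^4$. We may assume $\log(c_1nn_3)\leq u$. In particular $\epsilon\leq1/4$, so $\norm{\E}_\infty\leq\lambda/2$.

Let $\HH^\perp$ have transformed slices $(\bm I-\bm U_t\bm U_t^\top)\slice{H}(\bm I-\bm V_t\bm V_t^\top)$. Put $\Pi\HH=\HH-\HH^\perp$ and $K=K_{1,\Pi}$. Incoherence gives $\norm{\Pi\eb_b}_F^2\leq2\epsilon$ for all $b$. The set $\Pi K$ lies in the convex hull of the tensors $\pm\sqrt n\,\Pi\eb_b$. So the majorizing measure theorem gives
\[
\gamma_2(\Pi K)\leq C\sqrt{n\epsilon\log(2n^2n_3)}\leq C\sqrt n.
\]
By Theorem~\ref{thm_up}(a), $\gamma_2(K)\leq C\sqrt n$. For $\HH\in K$ we have $\norm{\Pi\HH}_F^2\leq2\epsilon n$ and, by (\ref{basic}),
\[
\norm{\HH^\perp}_F^2=\ip{\HH^\perp}{\HH}\leq\min\{1,\nu\sqrt n\}=n/D.
\]
Thus $g_u(K)\leq C\sqrt n$. By Lemma~\ref{lem_proc}(a) with $\rho_0$ small, we have $\lambda\norm{\HH_\Omega}_1\leq1/5$ on $K$ with probability at least $1-2e^{-u}$.

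Let $f(\HH)=\norm{\HH^\perp}_*+\lambda\norm{\HH}_1$. For $\HH\neq0$ we have $\HH/f(\HH)\in K$, so $\lambda\norm{\HH_\Omega}_1\leq f(\HH)/5$. Also $|\ip{\E}{\HH}|\leq f(\HH)/2$. By the subgradient inequality for the nuclear norm, moving to $(\LL_0+\HH,\SSS_0-\HH)$ increases the objective by at least
\[
\ip{\E}{\HH}+f(\HH)-2\lambda\norm{\HH_\Omega}_1\geq f(\HH)/10>0.\qedhere
\]
\end{proof}

\end{document}
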